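# On the Guaranteed Gain from KV Cache Merging under Gaussian Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The gap σ between an evicted key and a retained key, measured under the query covariance, has been proposed as the quantity that limits key–value (KV) cache merging. The existing formula treats one coefficient and omits the softmax normaliser. We determine what the gap guarantees for a whole attention head. We assume jointly Gaussian queries with a known calibration law, and compare with eviction at the same number of slots.

Suppose every evicted key has a retained key within gap σ. Then a fixed-key merge with a mass correction removes at least a fraction $2\Phi(-\sigma)$ of eviction's expected total-variation error in the attention weights, where Φ is the normal distribution function. This holds for every context length, dimension and key norm. No merge guarantees more, even if it moves keys. We also obtain the exact constant when the query mean drifts by a bounded Mahalanobis distance; it is positive for every gap and drift.

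Squared output error behaves differently. For orthonormal values, no drift, fixed σ and a fixed budget of at most one half, the fraction that can be guaranteed on $n$ tokens is $\exp(-\Theta(\sigma\sqrt{\log n}))$. Both impossibility results use caches with vanishing evicted mass, and the second uses key dimension $O(\log^3 n)$.

## 1 Introduction

A merging operator folds evicted cache entries into the slots that remain. Anonymous (2026) studies when this improves on eviction. That paper shows that if the logit gap of a route is Gaussian with standard deviation σ, the best constant coefficient removes a fraction $e^{-\sigma^2}$ of the squared coefficient error. A heuristic criterion then places break-even for value-only merging at $\sigma\approx0.285$, well below the median gaps of 0.94–1.38 measured in four rotary models. The paper identifies drift between calibration and decoding as a second obstacle.

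A formula for one coefficient does not determine the error of a cache. All routes share a normaliser, and a route matters only on the queries that attend to it. The compensated construction of Anonymous (2026) therefore treats its per-route costs as a surrogate and validates the combined plan empirically. We ask *what fraction of the eviction error the key gap guarantees, and whether any operator can guarantee more.*

**Contributions.** All results concern one head with jointly Gaussian queries.

1. **The route-level ceiling becomes a floor** (§4). For the actual softmax weights of any cache, the best constant coefficient removes *at least* $e^{-\sigma^2}$ of a route's squared error.
2. **The exact guarantee in total variation** (§5). We give an explicit constant $F(\sigma,\tau)>0$ for gap σ and mean drift τ, with $F(\sigma,0)=2\Phi(-\sigma)$. A fixed-key compensated merge removes this fraction on every cache. In the worst case, no merge with the same number of slots does better.
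3. **No length-free guarantee in squared error** (§6). For orthonormal values and no drift, a fixed-key merge always removes a fraction $\exp(-O(\sigma\sqrt{\log n}+\sigma^2))$. For each fixed σ and budget at most one half, we construct caches on which no merge removes more than $\exp(-(1-o(1))\sigma\sqrt{\log n})$. This includes gaps below 0.285.

## 2 Related work

**Merging.** A logit bias for merged tokens appears in ToMe (Bolya et al., 2023), KeepKV (Tian et al., 2026) and SelKV (Bouyahiaoui et al., 2026). Attention Matching fits biases and values to reference queries (Zweiger et al., 2026). Our operator has the fixed-key form used by Anonymous (2026), with several routes allowed per slot. What is new is the choice of coefficients and its analysis. Gaussian query models are also used for selection (Devoto et al., 2025).

**Error bounds.** Xu (2026) computes the least error of a merged pair, assuming its slot receives exactly the pair's attention. Yang and Li (2026) bound the error of a summary slot a posteriori, at a given query. Liberty et al. (2026) give nearly optimal coresets for bounded keys and queries, with size exponential in the logit bound. Haverbeck et al. (2026) characterise minimax squared error through the spectrum of a response covariance. These results bound absolute error. We know of no earlier result that guarantees an improvement over a given eviction from the key gap alone.

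**Tools.** We use theorems of Prékopa (1973) and Caffarelli (2000), stated in Appendix A. The stability of quantiles under drift is a special case of a Gaussian comparison proved by Gopi et al. (2022) for differential privacy; we include a short proof of that case. The example in §6 uses the second-moment transition of the random energy model (Derrida, 1981). Lemma 3 uses the recurrence behind Prony's method.

## 3 Setup

A head caches $n$ pairs $(k_t,v_t)$. Its queries are $q=\mu_q+\Sigma_q^{1/2}g$, where $g\sim\gamma_h=\mathcal N(h,I)$. Calibration has $h=0$, and *drift at most τ* means $|h|\le\tau$ at decode time. We write $\mathbb E_h$ for expectation under $\gamma_h$, and $\mathbb E=\mathbb E_0$. Throughout, ξ is a standard normal variable with density φ.

The logits are affine:
$$\ell_t=\beta_t+x_t\cdot g,\qquad x_t=\Sigma_q^{1/2}k_t/\sqrt d .$$
Conversely, any affine logits can be realised by adding one constant query coordinate. The *gap* between tokens $i$ and $j$ is $|x_i-x_j|$, which is the σ of Anonymous (2026).

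Dense attention has weights $a=\operatorname{softmax}(\ell)$ and output $o=\sum_ta_tv_t$. A selector retains a set $A$ of $m\ge1$ tokens and evicts the rest, $E\ne\emptyset$. The evicted mass is $\rho=\sum_{i\in E}a_i$. Eviction has weights $\hat a_j=a_j/(1-\rho)$ on $A$ and zero on $E$. A *routing* $\pi:E\to A$ assigns an anchor to each evicted token.

A *merge* is any $m$-slot cache with affine logits $\ell'_j$ and values $\sum_tU_{jt}v_t$, where $U$ is a query-independent real matrix. This covers value mixing, biases, moved keys and reselection. With $\alpha=\operatorname{softmax}(\ell')$, its output is $o'=\sum_ta'_tv_t$, where $a'_t=\sum_j\alpha_jU_{jt}$. We use two errors:
$$T_h=\mathbb E_h\max_{S\subseteq[n]}\Big|\sum_{t\in S}(a'_t-a_t)\Big|,\qquad D=\mathbb E\|a'-a\|_2^2 .$$

When $a'$ sums to one, $T_h$ is the expected total variation, and $\mathbb E_h\|o'-o\|\le\operatorname{diam}(v)\,T_h$ for all values. Eviction has $T_h=\mathbb E_h\rho$.

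For orthonormal values, $D$ is the mean squared output error. In that case merges include all $m$-slot caches, since components outside the span of the values only add error. If instead the values are i.i.d. with covariance $\Sigma_v$, independent of the query and the merge, and $a'$ sums to one, the mean squared output error is $D\operatorname{tr}\Sigma_v$. We write $D_0$ for eviction's value of $D$.

## 4 One route inside the softmax

The queries that attend to a token are generally not Gaussian. However, $\log a_t$ is concave in $g$, so they are at least as concentrated as a Gaussian.

**Lemma 1 (Attention-weighted queries).** *Let $\nu\propto a_t^p\gamma_h$, for any token $t$, any $p\ge0$ and any $h$. Let $X$ be a nonconstant affine function with $|\nabla X|\le\sigma$. Under ν, $X$ has the law of $\psi(\xi)$ for a strictly increasing σ-Lipschitz function ψ.*

**Proposition 1 (Floor for a route).** *In every cache, tokens $i,j$ with gap at most σ satisfy*
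$$\min_c\ \mathbb E(a_i-ca_j)^2\le(1-e^{-\sigma^2})\,\mathbb Ea_i^2 .$$

Thus $e^{-\sigma^2}$, which is exact for the unweighted ratio $a_i/a_j$, is a lower bound for the weights themselves. This is not yet a guarantee for a merge, because $a_j$ still contains the dense normaliser. The next two sections account for the change of normaliser.

## 5 Compensated merging: the exact guarantee

**The operator.** Given coefficients $c_i\ge0$, put $C_j=1+\sum_{\pi(i)=j}c_i$. The *routed merge* keeps key $k_j$, adds the bias $\log C_j$, and stores the value
$$\Big(v_j+\sum_{\pi(i)=j}c_iv_i\Big)\Big/C_j .$$

**Lemma 2 (Routing error).** *The routed merge satisfies $T_h\le\sum_{i\in E}\mathbb E_h|a_i-c_ia_{\pi(i)}|$.*

In total variation, an additive cost over routes is therefore a valid bound for any evicted mass.

**The constant.** For $\sigma>0$, define
$$H_\sigma(u)=1-\frac{\mathbb E|e^{\sigma\xi}-e^{\sigma u}|}{\mathbb Ee^{\sigma\xi}}=2\Phi(u-\sigma)+\big(1-2\Phi(u)\big)e^{\sigma u-\sigma^2/2}.\tag{1}$$
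Its derivative is $\sigma(1-2\Phi(u))e^{\sigma u-\sigma^2/2}$. Hence $H_\sigma$ rises from $0$ at $-\infty$ to $2\Phi(-\sigma)$ at $u=0$, and then falls to $-\infty$. Let
$$F(\sigma,\tau)=\max_u\ \min\{H_\sigma(u-\tau),\,H_\sigma(u+\tau)\},\tag{2}$$
and let $u^\star(\sigma,\tau)$ attain the maximum. Then $F(\sigma,0)=2\Phi(-\sigma)$, and $F(\sigma,\tau)\ge H_\sigma(-2\tau)>0$.

**Theorem 1 (Exact guarantee under drift).** *Let $\tau\ge0$.*

*(a) Take any cache, retained set and routing, and let $\sigma_i>0$ bound the gap of route $i$. Let $c_i$ be the $\Phi(u^\star(\sigma_i,\tau))$-quantile of $a_i/a_{\pi(i)}$ under the law proportional to $a_{\pi(i)}\gamma_0$. For every $|h|\le\tau$, the routed merge satisfies*
$$T_h\le\sum_{i\in E}\big(1-F(\sigma_i,\tau)\big)\,\mathbb E_ha_i .$$
*In particular, if all gaps are at most σ, taking $\sigma_i=\sigma$ gives $T_h\le(1-F(\sigma,\tau))\,\mathbb E_h\rho$.*

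*(b) For all $\sigma,\varepsilon>0$ and $1\le m<n$, there is a cache whose routes all have gap σ and on which every merge satisfies*
$$T_h\ge\big(1-F(\sigma,\tau)-\varepsilon\big)\,\mathbb E_h\rho\qquad\text{for some }|h|\le\tau .$$
*Its values can be chosen in $\mathbb R^{m+1}$ so that the same bound holds for $\mathbb E_h\|o'-o\|/\operatorname{diam}(v)$, for every $m$-slot cache, including caches chosen with knowledge of the values.*

Per unit of evicted mass and value diameter, the worst-case expected output error is therefore $1$ for eviction and exactly $1-F(\sigma,\tau)$ for the best $m$-slot cache. Moving keys does not improve this constant, and there is no break-even gap in this metric.

**The coefficient.** Without drift, the theorem uses the attention-weighted *median* of the ratio. On the caches of part (b), as the evicted mass vanishes, the *mean* ratio removes only $H_\sigma(\sigma/2)=3-4\Phi(\sigma/2)$. This is negative for $\sigma\ge1.35$. Restoring the average mass can thus lose to eviction where restoring less of it wins.

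Table 1: Formula (2) evaluated at the threshold and the median gaps reported by Anonymous (2026). The entries are not model measurements. The drift of about 0.4 reported there is measured along single routes, so it only bounds τ from below.

| origin of σ | σ | $F(\sigma,0)$ | $F(\sigma,0.4)$ | $F(\sigma,1)$ | mean ratio, no drift |
|---|---|---|---|---|---|
| calibrated threshold | 0.285 | 0.78 | 0.76 | 0.68 | 0.77 |
| Mistral-7B | 0.94 | 0.35 | 0.31 | 0.18 | 0.28 |
| Llama-3.1-8B | 0.98 | 0.33 | 0.29 | 0.16 | 0.25 |
| Qwen3-1.7B | 1.24 | 0.21 | 0.18 | 0.08 | 0.07 |
| Qwen2.5-7B | 1.38 | 0.17 | 0.14 | 0.05 | −0.02 |

**Beyond fixed keys.** Part (b) must exclude merges with colliding keys, extreme biases or large cancelling values. The following lemma does so when the evicted mass is small.

**Lemma 3 (Rigidity).** *Let $\ell_1,\dots,\ell_m$ be affine functions with distinct gradients, and let $\hat a$ be their softmax. Let $f^{(k)}$ be outputs of $m$-slot caches with arbitrary affine logits and arbitrary values in $\mathbb R^m$.*

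*(i) Suppose $f^{(k)}\to\hat a$ in probability under some $\gamma_h$. Along a subsequence, after relabelling slots and subtracting a common affine function from the logits, logit $j$ converges to $\ell_j$ and value $j$ converges to the basis vector $e_j$.*

*(ii) Suppose $\|f^{(k)}-\hat a\|_{L^2(\gamma_0)}=O(\eta_k)$ with $\eta_k\downarrow0$. Along a subsequence, $(f^{(k)}-\hat a)/\eta_k$ converges in $L^2(\gamma_0)$ to a function with coordinates*
$$\sum_jB_{jl}\,\hat a_j+\hat a_l\sum_j\hat a_j\,(p_l-p_j),\qquad l=1,\dots,m,\tag{3}$$
*for some constants $B_{jl}$ and affine functions $p_j$.*

## 6 The limits of merging in squared error

Proposition 1 and Theorem 1 suggest that some fraction depending only on σ can also be removed from $D_0$. This is false, although the guarantee decays more slowly than any power of $n$.

**Theorem 2 (Floor in squared error).** *Suppose all routes have gap at most $\sigma>0$. Put*
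$$N=\min\Big\{n,\ 1+\frac{\mathbb E\rho}{\sigma D_0}\Big\},\qquad s=\sigma\big(\sqrt{2\log N}+28\sigma+2\big).$$
*There is a fixed-key merge with biases and convex value mixtures for which $D\le(1-e^{-5s})^2D_0$. In particular, it removes at least a fraction $e^{-5s}$ of $D_0$.*

**Theorem 3 (Ceiling for every merge).** *Fix $\sigma>0$. For all sufficiently large $m$ and all $n\ge2m-1$, there is a cache of key dimension $O(\log^3m)$ whose routes all have gap σ and on which every merge satisfies*
$$1-D/D_0\le150\,(\log m)\,e^{-\sigma\sqrt{\log m}} .$$

Fix σ and a budget $m/n\to\beta\in(0,\tfrac12]$ with $m\le n/2$. The best fraction that can be guaranteed is then $\exp(-c_n\sigma\sqrt{\log n})$, where
$$1-o(1)\le c_n\le5\sqrt2+o(1).$$
No fixed threshold on σ therefore ensures a fixed share of the squared error. If instead $\sigma\sqrt{\log n}\to0$, Theorem 2 removes all but a vanishing fraction.

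**The mechanism.** The example has a sink and many anchors. Apart from a shared component, the anchor keys are nearly orthogonal, with length about $\sqrt{\log m}+\sigma/2$. Each evicted key is its anchor shortened by σ. The two lengths lie on opposite sides of the point at which the second moment of a sum of lognormal variables becomes dominated by rare spikes.

Up to a shared factor, the total evicted weight is consequently almost constant. Most of the squared eviction error comes from handing this weight to the sink. Restoring it through the anchors introduces spikes that cost almost as much as the correction saves. Proposition 1 holds for each route, and the loss arises in the normaliser.

## 7 Discussion and conclusion

Theorem 1 also suggests a selection rule. Without drift, an evicted token costs at most its expected attention times $2\Phi(\sigma_i)-1$, where $\sigma_i$ is its gap to the nearest retained key. Minimising the sum over retained sets is a facility-location problem. We have not evaluated this rule or the merge on a language model.

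**Limitations.** Joint Gaussianity is stronger than the marginal gap model of Anonymous (2026). It does not cover the mixture of query laws that reads a grouped-query head. We use population quantiles and allow drift only in the mean.

Theorem 1 improves the output bound that holds for all values. For particular values, eviction may already benefit from cancellation and be more accurate than the merge.

The impossibility results take the evicted mass to zero and allow exactly $m$ slots. Better constants may hold when that mass is bounded below. The constants in §6 are not numerically useful at current context lengths, and the limit of $c_n$, if it exists, remains open.

**Conclusion.** Under Gaussian queries, key gap and mean drift determine an exact worst-case gain from merging in total variation, and fixed keys attain it. In squared error with orthonormal values, the gap alone gives no uniform guarantee. For a fixed gap and budget at most one half, the worst case is governed by $\sigma\sqrt{\log n}$.

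## A Derivations

**Lemma 1.** We use two published facts.

- Marginals of a log-concave function are log-concave (Prékopa, 1973).
- If a probability law on $\mathbb R$ has a log-concave density with respect to $\mathcal N(0,1)$, the increasing map carrying $\mathcal N(0,1)$ to it is 1-Lipschitz (Caffarelli, 2000).

The function $\log a_t=\ell_t-\log\sum_re^{\ell_r}$ is concave. Hence $d\nu/d\gamma_0\propto a_t^pe^{h\cdot g}$ is positive and log-concave. Integrate out the directions orthogonal to $\nabla X$. By the first fact, the remaining coordinate has a positive log-concave density with respect to $\mathcal N(0,1)$. Apply the second fact and rescale. □

**Proposition 1.** Let $X=\ell_i-\ell_j$, so that $a_i=e^Xa_j$. The claim is trivial if $X$ is constant. Otherwise let $\nu\propto a_j^2\gamma_0$ and $\Lambda(t)=\log\mathbb E_\nu e^{tX}$.

The derivative $\Lambda''(t)$ is the variance of $X$ under the law proportional to $a_j^2\gamma_{t\nabla X}$. By Lemma 1, with $\xi'$ an independent copy of ξ,
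$$\Lambda''(t)=\tfrac12\mathbb E\big(\psi(\xi)-\psi(\xi')\big)^2\le\sigma^2 .$$
The fraction removed by the best $c$ is therefore
$$\frac{(\mathbb Ea_ia_j)^2}{\mathbb Ea_i^2\;\mathbb Ea_j^2}=e^{-[\Lambda(2)-2\Lambda(1)+\Lambda(0)]}\ge e^{-\sigma^2}.\qquad\square$$

**Lemma 2.** For nonzero nonnegative vectors $y,z$, the triangle inequality through $y/\|z\|_1$ gives
$$\Big\|\frac y{\|y\|_1}-\frac z{\|z\|_1}\Big\|_1\le\frac{2\|y-z\|_1}{\|z\|_1}.\tag{4}$$
The routed merge has $a'=y/\|y\|_1$, where $y_j=a_j$ on $A$ and $y_i=c_ia_{\pi(i)}$ on $E$. Take $z=a$, and recall that total variation is half the $\ell_1$ distance. □

**Theorem 1(a).** By Lemma 2 it suffices to treat one route $i\to j$. Write $\sigma=\sigma_i$, $c=c_i$ and $X=\ell_i-\ell_j$. If $X$ is constant, the route has zero error. Otherwise let $\nu_h\propto a_j\gamma_h$ and $B=\{X\le\log c\}$, so that $\nu_0(B)=\Phi(u^\star)$.

*Step 1: drift moves the normal quantile by at most τ.* For $h\ne0$, let $P(t)=\nu_{th}(B)\in(0,1)$. Then
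$$P'(t)=\operatorname{Cov}_{\nu_{th}}(\mathbf 1_B,\,h\cdot g).$$
By Lemma 1, $h\cdot g$ has the law of $\chi(\xi)$ for an increasing $|h|$-Lipschitz χ. Among events of probability $P(t)$, an upper level set of $h\cdot g$ maximises this covariance. With $z=-\Phi^{-1}(P(t))$, it follows that
$$P'(t)\le\operatorname{Cov}\big(\mathbf 1_{\xi>z},\chi(\xi)\big)\le|h|\operatorname{Cov}(\mathbf 1_{\xi>z},\xi)=|h|\,\varphi(z).$$
The second inequality holds because $\mathbf 1_{\xi>z}$ and $|h|\xi-\chi(\xi)$ are both nondecreasing in ξ. The same argument for $-h\cdot g$ bounds $-P'(t)$. Thus $|(\Phi^{-1}\circ P)'|\le\tau$, and
$$\nu_h(B)=\Phi(u)\quad\text{for some }u\text{ with }|u-u^\star|\le\tau .$$
This also holds for $h=0$. Since $H_\sigma$ is unimodal, $H:=H_\sigma(u)$ satisfies $0<F(\sigma,\tau)\le H\le1$.

*Step 2: a lognormal ratio is the worst case.* Under $\nu_h$, represent $X$ as $\psi(\xi)$ by Lemma 1. Then $\log c=\psi(u)$. Put
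$$M_-=\mathbb E\big[e^{\psi(\xi)-\psi(u)};\,\xi<u\big],\qquad M_+=\mathbb E\big[e^{\psi(\xi)-\psi(u)};\,\xi>u\big].$$
Splitting the absolute value at $\xi=u$ gives
$$1-\frac{\mathbb E_h|a_i-ca_j|}{\mathbb E_ha_i}=\frac{2M_-+1-2\Phi(u)}{M_-+M_+}.$$
This is at least $H$ exactly when
$$(2-H)M_--HM_++1-2\Phi(u)\ge0 .$$
By (1), equality holds for $\psi(\xi)=\sigma\xi$. For any σ-Lipschitz ψ, $M_-$ is at least its value in that case and $M_+$ is at most its value in that case. As $0<H\le1$, the inequality follows. □

**Theorem 1(b).** Write $F=F(\sigma,\tau)$ and $g=(g_1,g_2)$. Give the retained tokens logits $\ell_j=jg_2$ for $j=1,\dots,m$. Take any routing and set
$$\ell_i=\ell_{\pi(i)}+\sigma g_1+\log\eta\qquad(i\in E).$$
Let $\mathbb E_\pm$ correspond to $h=(\pm\tau,0)$. The weights $\hat a$ depend only on $g_2$, and not on η. Put $r(g_2)=\sum_{i\in E}\hat a_{\pi(i)}$. By dominated convergence, $\rho/\eta\to re^{\sigma g_1}$ in $L^1$ under both drifts as $\eta\to0$.

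*Claim.* Along no sequence $\eta\to0$ are there $m$-slot caches with outputs $(f,\rho')\in\mathbb R^m\times\mathbb R$ such that $f\to(\hat a_j)_{j\in A}$ in probability and, for both signs,
$$\mathbb E_\pm|\rho'-\rho|\le(1-F-\varepsilon/2)\,\mathbb E_\pm\rho .$$

Suppose such caches exist. By Lemma 3(i), along a subsequence their slot weights $\alpha_j$ converge to $\hat a_j$ pointwise, and hence in $L^1$. Write $\rho'=\sum_jz_j\alpha_j$. We have $\mathbb E_+|\rho'|=O(\eta)$, and the $\hat a_j$ are linearly independent, so $z=O(\eta)$. Along a further subsequence, $\rho'/\eta$ converges in $L^1$ under both drifts to a function $C(g_2)$. Therefore
$$\mathbb E_\pm\big|r(g_2)e^{\sigma g_1}-C(g_2)\big|\le(1-F-\varepsilon/2)\,\mathbb E_\pm\big[r(g_2)e^{\sigma g_1}\big].$$
Apply Jensen's inequality in $g_2$, and put $c=\mathbb EC/\mathbb Er$. For both signs,
$$\mathbb E\big|e^{\sigma(\xi\pm\tau)}-c\big|\le(1-F-\varepsilon/2)\,\mathbb Ee^{\sigma(\xi\pm\tau)} .$$
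This forces $c>0$. Writing $c=e^{\sigma u}$ gives $H_\sigma(u\mp\tau)\ge F+\varepsilon/2$, which contradicts (2). The claim follows.

For a merge, take $f=(a'_j)_{j\in A}$ and $\rho'=\sum_{i\in E}a'_i$. The error $T_h$ dominates $\mathbb E_h|\rho'-\rho|$ and each $\mathbb E_h|a'_j-a_j|$. If the first assertion failed along a sequence $\eta\to0$, the resulting merges would contradict the claim. It therefore holds for all small η.

For the second assertion, take $v_j=\delta e_j$ on $A$ and $v_i=e_{m+1}$ on $E$, with $0<\delta\le1$. The diameter is $\sqrt{1+\delta^2}$. Fix δ so small that $(1-F-\varepsilon)\sqrt{1+\delta^2}\le1-F-\varepsilon/2$. Write the output of an arbitrary $m$-slot cache as $(\delta f,\rho')$ and apply the claim in the same way. □

**Theorem 2.** Put $\zeta=s/\sigma$ and $\kappa=e^{-2s}$. Then
$$\zeta\ge2\sigma+2,\qquad \zeta^2\ge28s+2\log N .\tag{5}$$
Take $p=2$ if $N=n$, and $p=1$ otherwise. Let $\mu_i$ be the median of $X_i=\ell_i-\ell_{\pi(i)}$ under the law proportional to $a_i^p\gamma_0$. Set $c_i=e^{\mu_i-s}$.

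Use the routed biases $\log C_j$ with the values $(v_j+\kappa\sum_{\pi(i)=j}c_iv_i)/C_j$. The effective weights are $Ky/\|y\|_1$. Here $y$ is as in Lemma 2, and $K$ multiplies the coordinates in $E$ by κ.

The rows of $U$ are nonnegative and sum to at most one. Spreading each row's deficit uniformly over all $n$ values makes the mixtures convex. It also projects $a'-a$ orthogonally onto the vectors of sum zero, which cannot increase $D$. It thus suffices to bound the error before this adjustment.

*Step 1: clipped ratios.* With $W_i=\mu_i-X_i$ we have $y_i=a_ie^{W_i-s}$. Define $\tilde y$ by clipping each $W_i$ to $[-s,s]$, and let $S=\|\tilde y\|_1$. Then $\kappa a_i\le\tilde y_i\le a_i$, and $\kappa\le1-(1-\kappa)\rho\le S\le1$. Consequently
$$0\le\frac{a_j}S-a_j\le(1-\kappa)(\hat a_j-a_j)\quad(j\in A),\qquad \kappa^2a_i\le\frac{\kappa\tilde y_i}S\le a_i\quad(i\in E).$$
At every query, therefore, $\|K\tilde y/S-a\|_2\le(1-\kappa^2)\|\hat a-a\|_2$. Let $\Delta=\big\|y/\|y\|_1-\tilde y/S\big\|_1$. The triangle inequality and (4) give
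$$\sqrt D\le(1-e^{-4s})\sqrt{D_0}+\|\Delta\|_{L^2},\qquad \Delta\le\min\Big\{2,\ 2e^{2s}\sum_{i\in E}|y_i-\tilde y_i|\Big\}.\tag{6}$$

*Step 2: the tails.* We have $|y_i-\tilde y_i|\le a_i\big(e^{(|W_i|-s)_+}-1\big)$. By Lemma 1, under the law proportional to $a_i^p\gamma_0$, the variable $|W_i|$ is stochastically dominated by $\sigma|\xi|$. Using $e^x-1\le xe^x$ and (5),
$$\frac{\mathbb E|y_i-\tilde y_i|^p}{\mathbb Ea_i^p}\le e^{-\zeta^2/2}\int_0^\infty(\sigma w)^pe^{-(\zeta-p\sigma)w}\,dw\le\frac{\sigma^pe^{-14s}}{4N}.$$

If $p=2$, Minkowski's inequality and $\sum_{i\in E}\|a_i\|_{L^2}\le\sqrt{nD_0}$ give $\|\Delta\|_{L^2}\le\sigma e^{-5s}\sqrt{D_0}$.

If $p=1$, then
$$\mathbb E\Delta^2\le2\,\mathbb E\Delta\le\sigma e^{-12s}\,\mathbb E\rho/N\le\sigma^2e^{-12s}D_0,$$
so the same bound holds.

Finally, $e^s\ge1+\sigma$ implies $e^{-4s}-\sigma e^{-5s}\ge e^{-5s}$. Substituting in (6) proves the theorem. □

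**Theorem 3.** In this proof, norms and inner products of functions are those of $L^2(\gamma_0)$.

*Step 1: the cache.* Let $M=m-1$, and define $L>\sigma$ by $L(L-\sigma)=\log M$. Then $L=\sqrt{\log m}+\sigma/2+o(1)$. Put
$$Q=2+4L^2,\qquad\delta=QMe^{-L^2}=Qe^{-\sigma L}.$$
As $m$ grows, $\delta\to0$.

Choose unit vectors $\theta_1,\dots,\theta_M$ in dimension $d_0=\lceil4L^4\log M\rceil$ with $\theta_j\cdot\theta_l\le L^{-2}$ for $j\ne l$. They exist because, by Hoeffding's inequality, a pair of normalised random sign vectors violates this with probability at most $M^{-2}$. Write $g=(g_0,g')\in\mathbb R\times\mathbb R^{d_0}$, and define
$$w_j=e^{L\theta_j\cdot g'-L^2},\qquad\omega_j=e^{(L-\sigma)\theta_j\cdot g'-(L-\sigma)^2/2},\qquad\Omega=\sum_{j=1}^M\omega_j,\qquad R=e^{Lg_0}\Omega .$$

For parameters $\epsilon,\eta>0$, the unnormalised weights $e^{\ell_t}$ are as follows.

- A retained sink, indexed by $0$, has weight $1$.
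- Retained anchor $j$ has weight $\epsilon e^{Lg_0}w_j$.
- The evicted tokens form $M$ nonempty groups. Group $j$ shares the weight $\eta e^{Lg_0}\omega_j$ equally and is routed to anchor $j$.

Every route has gap σ, and the retained logits have distinct gradients. Also $\|\Omega\|\ge\mathbb E\Omega=M$. For large $m$,
$$\sum_j\|\omega_j\|^2=M^2e^{-\sigma(L-\sigma)}\le\delta\|\Omega\|^2 .\tag{7}$$

*Step 2: the anchors cannot reproduce Ω.* Let $\mathcal B$ be the space of sums $b=\sum_jb_j$, where $b_j=p_jw_j$ and $p_j$ is affine in $g'$. Since $w_j^2\gamma_0=\mathcal N(2L\theta_j,I)$,
$$\|b_j\|^2=p_j(2L\theta_j)^2+|\nabla p_j|^2 .$$
By Cauchy–Schwarz, $p_j^2$ has mean at most $Q\|b_j\|^2$ under any $\mathcal N(y,I)$ with $|y-2L\theta_j|\le2L$.

The measures $w_jw_l\gamma_0$ and $w_j\omega_l\gamma_0$ are multiples of such Gaussians. Their total masses satisfy, for $l\ne j$,
$$\mathbb Ew_jw_l\le e^{1-L^2},\qquad\mathbb Ew_j\omega_l\le e^{1-L^2/2},\qquad\mathbb Ew_j\omega_j=Me^{-L^2/2}.$$
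It follows that
$$|\langle b_j,b_l\rangle|\le eQe^{-L^2}\|b_j\|\|b_l\|\quad(l\ne j),\qquad|\langle b_j,\Omega\rangle|\le4\sqrt Q\,Me^{-L^2/2}\|b_j\| .$$
For large $m$, the first bound gives $\|b\|^2\ge(1-e\delta)\sum_j\|b_j\|^2\ge\frac12\sum_j\|b_j\|^2$. The second then gives $\langle b,\Omega\rangle^2\le32\,\delta M^2\|b\|^2$. Hence the component $\Omega^\perp$ of Ω orthogonal to $\mathcal B$ satisfies
$$\|\Omega^\perp\|^2\ge(1-32\delta)\|\Omega\|^2 .$$

Now define the finite-dimensional space
$$\mathcal V=\operatorname{span}\{1,\ e^{2Lg_0}w_jw_l:1\le j,l\le M\}+e^{Lg_0}\mathcal B+g_0e^{Lg_0}\mathcal B,$$
which does not depend on $\epsilon$ or η. Let $\chi(g_0)$ be the component of $e^{Lg_0}$ orthogonal to $1$ and $e^{2Lg_0}$. These two functions each have cosine $e^{-L^2/2}$ with $e^{Lg_0}$, and positive cosine with each other. Thus
$$\|\chi\|^2\ge(1-2e^{-L^2})\|e^{Lg_0}\|^2\ge(1-\delta)\|e^{Lg_0}\|^2 .$$
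The product $\chi\Omega^\perp$ is orthogonal to $\mathcal V$, and $\langle\chi\Omega^\perp,R\rangle=\|\chi\Omega^\perp\|^2$. Therefore
$$\operatorname{dist}(R,\mathcal V)^2\ge(1-33\delta)\|R\|^2 .\tag{8}$$

*Step 3: arbitrary merges.* Fix $\epsilon$, and let $Z=1+\epsilon e^{Lg_0}\sum_jw_j$. As $\eta\to0$, dominated convergence gives $(a-\hat a)/\eta\to Y$ in $L^2$. Here $Y_l=-\hat a_lR/Z$ for $l\in A$, and the coordinates of group $j$ share $e^{Lg_0}\omega_j/Z$ equally. Since $Z\ge1$, inequality (7) gives
$$\lim_{\eta\to0}D_0/\eta^2=\|Y\|^2\le(1+\delta)\|R\|^2 .$$
The sink coordinate is $Y_0=-R/Z^2$.

Take any merges with $D\le D_0$ along a sequence $\eta\to0$. They satisfy $\|a'-\hat a\|=O(\eta)$, so Lemma 3(ii) applies to their retained coordinates. Along a subsequence, $(a'_0-\hat a_0)/\eta$ converges to a function of the form (3) with $l=0$. Multiplied by $Z^2$, that function is
$$Z\Big(B_{00}+\epsilon e^{Lg_0}\sum_{j\ge1}B_{j0}w_j\Big)+\epsilon e^{Lg_0}\sum_{j\ge1}w_j(p_0-p_j),$$
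which lies in $\mathcal V$. Counting only the error in the sink coordinate, we obtain
$$\liminf_{\eta\to0}\ \inf_{\text{merges}}\frac D{D_0}\ \ge\ \frac{\operatorname{dist}(Z^{-2}R,\ Z^{-2}\mathcal V)^2}{(1+\delta)\|R\|^2}.$$

As $\epsilon\to0$, the factor $Z^{-2}\le1$ tends to $1$ pointwise. The images of $R$ and of a fixed basis of $\mathcal V$ thus converge in $L^2$, and the distance tends to $\operatorname{dist}(R,\mathcal V)$. By (8), the right side has limit at least $1-34\delta$.

Choose $\epsilon$ small, and then η small. Every merge then has $1-D/D_0\le35\delta$, which is at most $150(\log m)e^{-\sigma\sqrt{\log m}}$ for large $m$. □

### A.1 Rigidity of a softmax cache

We use the linear independence of exponentials with distinct gradients, including with polynomial coefficients. The index $k$ is suppressed where possible.

**Lemma 3(i).** Pass to a subsequence that converges almost everywhere. The $\hat a_l$ are continuous and linearly independent. There are therefore $m$ points of convergence at which their evaluation matrix is invertible. For large $k$, the coordinates of $f$ are then independent, so they span the same space as the slot weights $\alpha_1,\dots,\alpha_m$. Write
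$$\alpha_j=\lambda_j\,(y_j\cdot f),\qquad\lambda_j>0,\quad|y_j|=1 .$$

Along a subsequence, $y_j\to y_j^*$. Put $Z=\sum_le^{\ell_l}$ and $P_j=\sum_ly^*_{jl}e^{\ell_l}$. Then $\alpha_j/\lambda_j\to P_j/Z$ almost everywhere. Each $P_j$ is analytic, nonnegative and nonzero, and hence positive almost everywhere.

The affine functions $\ell'_j-\ell'_1-\log(\lambda_j/\lambda_1)$ converge almost everywhere to $\log(P_j/P_1)$, so their coefficients converge. Denote their gradients by $\kappa_j^{(k)}\to\kappa_j$. Then $P_j$ is a positive multiple of $e^{\kappa_j\cdot g}P_1$.

We next show that $P_1$ is a single exponential and that the $\kappa_j$ are distinct. Choose a vector $b$ for which the numbers $z_l=e^{\nabla\ell_l\cdot b}$ are distinct. Put
$$\chi(z)=\prod_{j=1}^m\big(z-e^{\kappa_j\cdot b}\big)=\sum_{r=0}^m\chi_rz^r,$$
and define $\chi^{(k)}$ in the same way from $\kappa^{(k)}_j$.

The function $G=\lambda_1f_l/\alpha_1$ is a linear combination of the $e^{\kappa_j^{(k)}\cdot g}$. It therefore satisfies $\sum_r\chi^{(k)}_rG(g+rb)=0$. It also converges almost everywhere to $e^{\ell_l}/P_1$. Hence, for almost every $g$, the polynomial
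$$z\longmapsto\sum_{r=0}^m\frac{\chi_r\,z^r}{P_1(g+rb)}\tag{9}$$
has the roots $z_1,\dots,z_m$. Comparing its two leading coefficients gives
$$\sum_lz_l=\Big(\sum_je^{\kappa_j\cdot b}\Big)\frac{P_1(g+mb)}{P_1(g+(m-1)b)} .$$

Thus $P_1(g+b)=\vartheta P_1(g)$ for a constant $\vartheta>0$. Since the $z_l$ are distinct, $P_1$ has a single term. Polynomial (9) then equals $\chi(z/\vartheta)/P_1(g)$, so χ has $m$ distinct roots and the $\kappa_j$ are distinct. The $P_j$ are therefore positive single exponentials with distinct gradients. After relabelling, $y_j^*=e_j$.

Evaluate the identity $\sum_j\lambda_j(y_j\cdot f)=1$ at the $m$ points chosen above. Since $\sum_j\hat a_j=1$, invertibility gives $\lambda_j\to1$. Hence $\alpha_j\to\hat a_j$ almost everywhere, and $\ell'_j-\ell'_1\to\ell_j-\ell_1$. The matrix taking $f$ to α tends to the identity. So does its inverse, which is the matrix of slot values. □

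**Lemma 3(ii).** Normalise the logits by $\ell'_1=\ell_1$. By part (i), along a subsequence the parameters converge to those of $\hat a$. Near that point, second derivatives of the output in the parameters are bounded by a constant times $1+|g|^2$. The map from parameters to $L^2(\gamma_0)$ is therefore differentiable. Its derivative is (3), where $B$ perturbs the values, $p_j$ perturbs logit $j$, and $p_1=0$.

This derivative is injective. If (3) vanishes, dividing by $\hat a_l$ gives
$$\sum_jB_{jl}\,e^{\ell_j-\ell_l}+p_l=\sum_j\hat a_jp_j\qquad\text{for every }l .$$
Suppose $B_{jl}\ne0$ for some $j\ne l$. The right side does not depend on $l$, so the exponential with gradient $\nabla\ell_j-\nabla\ell_l\ne0$ must occur on the left for every index. The finite set of gradients would then be mapped into itself by a nonzero translation, which is impossible. Hence $B$ is diagonal.

The equation for $l=1$ now shows that the right side is the constant $B_{11}$. Every $p_l$ is therefore constant, and $\sum_j\hat a_j(p_j-B_{11})=0$. Independence gives $p_j=B_{11}$ for all $j$. Since $p_1=0$, we conclude that $p=0$ and $B=0$.

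An injective linear map on a finite-dimensional space is bounded below. The parameter displacement is thus $O(\eta_k)$. Divide it by $\eta_k$ and pass to a convergent subsequence. □
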